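\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\im}{\mathrm{i}}
\title{Limits on the estimation of a diffusion coefficient in sparse high-dimensional diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of one diffusion coefficient of a $p$-dimensional diffusion observed over $n$ steps of length $\Delta$, the other parameters being known.
The diffusion matrix is constant, diagonal and uniformly nondegenerate, and each component of the drift is bounded, has bounded continuous first derivatives and depends on boundedly many coordinates.
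We prove that in every such system the minimax error is at least of order $n^{-1/2}(1+p\Delta^2)^{-1/6}$.
In the sampling regime of Fujimori (2019), we construct ergodic systems which attain this rate, using features of two coordinates.
In Fujimori's own model, whose features depend on one coordinate, the realized variance is efficient in every system if and only if $p\Delta^2\to0$.
If $p\Delta^{14}\to\infty$, that model contains systems in which a single sampling interval gives the error $O_p(\Delta^{-1}p^{-1/14})$; its exact exponent is left open.
For Ornstein--Uhlenbeck processes with bounded absolute row sums, the gain in information is at most logarithmic in $p$.
\end{abstract}

\section{Introduction}
Our starting point is the linear model of Fujimori \cite{fujimori},
\begin{equation}\label{model}
dX_t^i=\sum_{j=1}^p\Theta_{ij}\phi_j(X_t^j)\,dt+\sigma_i\,dW_t^i,\qquad i=1,\ldots,p.
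\end{equation}
Here the $W^i$ are independent Brownian motions, the features $\phi_j$ are bounded and Lipschitz, and each row of $\Theta$ has boundedly many nonzero entries.
The process is observed at $t_k=k\Delta$, $k=0,\ldots,n$, and $p$ may exceed every power of $n$.
In \cite{fujimori}, $\sigma_i^2$ is estimated by the realized variance of $X^i$, which ignores the drift and the other coordinates.
This estimator is shown to be consistent uniformly in $i$ and is plugged into a Dantzig selector, and the nonzero entries of $\Theta$ are then estimated at the rate $(n\Delta)^{-1/2}$.
The last rate cannot be improved for any $p$: by Girsanov's theorem, changing one entry by $\epsilon$ changes the law of the whole path by a relative entropy $O(\epsilon^2n\Delta)$.
We ask how far the estimation of $\sigma_i^2$ can be improved.

For elliptic diffusions of fixed dimension, the answer is given by the local asymptotic normality proved by Gobet \cite{gobet}.
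The optimal rate is $n^{-1/2}$, the optimal asymptotic variance is $2\sigma_i^4$, and knowing the drift does not help.
Gloter and Gobet \cite{gloter-gobet} showed that the information doubles if the integral of a diffusion is also observed, without noise, and Fukasawa and Ogihara \cite{fukasawa-ogihara} extended this to multidimensional degenerate diffusions.
The rate remains $n^{-1/2}$ in these works.

High-dimensional work on sparse drifts has concentrated on the drift itself; see \cite{bento,gaiffas,marushkevych} for continuous observations and \cite{amorino,dexheimer} for discrete ones.
We know of no earlier efficiency bound for $\sigma_i$ in such systems with growing $p$, nor of a rate faster than $n^{-1/2}$.

The answer changes in high dimension because the columns of $\Theta$ need not be sparse.
Many coordinates may be driven by $X^1$.
Each of them records a noisy integral of its path between the sampling times, and averaging removes the noise.
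To measure this effect we also use the wider model
\begin{equation}\label{wide}
dX_t^i=b_i(X_t)\,dt+\sigma_i\,dW_t^i,\qquad i=1,\ldots,p,
\end{equation}
where each $b_i$ depends on boundedly many coordinates.
It allows features of several coordinates, as do the linear models of \cite{amorino,bento,marushkevych}.
We take $\sigma_1$ as the only unknown parameter, in the lower bounds and in the examples.
Under the boundedness conditions and the sampling regime of Section 2, we prove the following.
\begin{itemize}
\item The best rate available in the systems (\ref{wide}) is
\[
r_n:=n^{-1/2}(1+p\Delta^2)^{-1/6}.
\]
No system permits a smaller minimax error (Theorem \ref{lower}).
The rate is attained by the realized variance if $p\Delta^2$ is bounded, and in explicit ergodic systems if $p\Delta^2\to\infty$ (Theorem \ref{optimal}).
\item The realized variance is efficient whenever $X^1$ enters the drift of $o(\Delta^{-2})$ coordinates, however large $p$ is.
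This threshold is sharp within the model (\ref{model}) (Theorem \ref{threshold}).
\item If $p\Delta^{14}\to\infty$, there are ergodic systems (\ref{model}) in which one sampling interval, chosen from the data, gives the error $O_p(\Delta^{-1}p^{-1/14})$ (Theorem \ref{poly}).
In the regime of \cite{fujimori}, this can be smaller than every power of $n$.
\end{itemize}

Section 2 states the assumptions.
The lower bounds are proved in Section 3 and the examples are constructed in Section 4.
Section 5 treats Ornstein--Uhlenbeck processes, for which the gain is only logarithmic, and Section 6 describes what remains open.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector.
The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.
The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $p$, $\Delta$, $\sigma_1$ or the starting point.
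All $O_p$ bounds are uniform in $\sigma_1$.

\section{Preliminaries}
The parameter is $v:=\sigma_1^2\in J:=[1,2]$.
Let $\{\F_t\}$ be the filtration generated by $W$ and an independent initial value $X_0$, whose law does not depend on $v$.
Let $d$ be the number of indices $i\geq2$ for which $b_i$ depends on $x_1$.

\begin{assumption}\label{drift}
We have $\Delta\leq1$, and there are constants $S$ and $L\geq2$ with the following property.
Each $b_i$ is of class $C^1$ and depends on at most $S$ coordinates, and $|b_i|\leq L$, $|\partial_jb_i|\leq L$ and $L^{-1}\leq\sigma_i\leq L$ for all $i,j$.
\end{assumption}

The examples are given in the regime of \cite[Assumption 2.1 (i)]{fujimori}.

\begin{assumption}\label{regime}
As $n\to\infty$, we have $p\to\infty$, $\log p=o(\sqrt{n\Delta})$ and $\Delta\asymp n^{-\alpha}$ for some $\alpha\in(1/2,1)$.
\end{assumption}

\begin{defi}
A sequence of systems indexed by $n$, whose drifts are linear combinations of smooth features, is called regular if each system is ergodic and the following hold uniformly in $n$ and $v$.
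The features are bounded and Lipschitz, and each equation contains boundedly many of them.
The $\sigma_i$ and the moduli of the nonzero coefficients are bounded away from $0$ and $\infty$.
Finally, $\sup_{i,t}E|X_t^i|^q$ is bounded for each $q\geq1$.
\end{defi}

These are the remaining conditions under which the realized variance is studied in \cite[Theorem 3.1]{fujimori}, except that we let the system depend on $n$; see Section 6 on this point.

Let $P_v^x$ be the law of $X_\Delta$ given $X_0=x$.
We define the Fisher information of one step by
\[
\I(x,v):=\limsup_{w\to v}\frac{4H^2(P_w^x,P_v^x)}{(w-v)^2},
\]
and the normalized risk of an estimator $\tilde v$ on an interval $J'\subset J$ by
\[
\mathcal{R}_n(\tilde v,J'):=\sup_{v\in J'}\frac{nE_v(\tilde v-v)^2}{2v^2}.
\]
The realized variance is $\hat v:=n^{-1}\sum_{k=0}^{n-1}R_k$, where $R_k:=(X^1_{t_{k+1}}-X^1_{t_k})^2/\Delta$.
Under Assumption \ref{drift}, the increment of $X^1$ equals $\sigma_1(W^1_{t_{k+1}}-W^1_{t_k})+\Delta b_1(X_{t_k})$ up to a term whose conditional $L^4$ norm is $O(\Delta^{3/2})$. Hence
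\begin{equation}\label{rv}
E[R_k\mid\F_{t_k}]=v+O(\Delta),\qquad \mathrm{Var}(R_k\mid\F_{t_k})=2v^2+O(\sqrt\Delta).
\end{equation}
Assumption \ref{regime} gives $n\Delta^2\to0$, and therefore $\mathcal{R}_n(\hat v,J')\to1$.

\section{Lower bounds for diffusion coefficients}
Assumption \ref{drift} is in force throughout this section.

\subsection{Some discussions on the likelihood ratio}
Path laws with different values of $v$ are mutually singular.
To compare them, we deform the path while keeping its endpoint fixed.
We rescale the Brownian bridges of $X^1$, as in the reparametrization of Roberts and Stramer \cite{roberts}, and shift the other coordinates, as in Bismut's approach to integration by parts \cite{bismut}.

Fix $x$, $\sigma:=\sqrt v$ and a partition $0=\tau_0<\cdots<\tau_m=\Delta$, and put $\delta_l:=\tau_l-\tau_{l-1}$.
We work under a measure $Q$ for which $W$ is a Brownian motion, $X^1=x_1+\sigma W^1$, and $X^2,\ldots,X^p$ solve (\ref{wide}) with $X_0=x$.
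Let $\beta$ be $W^1$ minus its piecewise linear interpolation on the partition.
The standard normal variables $g_l:=(W^1_{\tau_l}-W^1_{\tau_{l-1}})/\sqrt{\delta_l}$ are independent of $\beta$.
Let $\mathcal{G}_t$ be generated by $\F_t$ and $g_1,\ldots,g_m$, and put
\[
\Xi:=L\sup_t|\beta_t|+L\int_0^\Delta\frac{|\beta_r|}{\Delta-r}\,dr.
\]
Since $E\beta_r^2\leq\Delta-r$, we have $\|\Xi\|_q\leq C\sqrt q$ for all $q\geq2$.

We call an $\mathbb{R}^p$-valued process $\eta$ \emph{admissible} if $\eta^1=\beta$ and if each $\eta^i$, $i\geq2$, is $\mathcal{G}$-adapted and absolutely continuous with $\eta_0^i=\eta_\Delta^i=0$ and $|\dot\eta^i|\leq\Xi$.

\begin{lem}\label{lr}
For every partition and every admissible $\eta$,
\[
\sqrt{\I(x,v)}\leq\sqrt m\Big(\frac1{\sqrt2\,v}+C\sqrt\Delta\Big)
+C\Big(\sum_{i\geq2}\int_0^\Delta\|\dot\eta_t^i-\nabla b_i(X_t)\cdot\eta_t\|_4^2\,dt\Big)^{1/2}.
\]
\end{lem}
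\begin{proof}
In the filtration $\mathcal{G}$, the process $W^1$ is a Brownian motion plus the bridge drift $(W^1_{\tau_l}-W^1_t)/(\tau_l-t)$, $t\in[\tau_{l-1},\tau_l)$.
The total variations of the drift parts of $W^1$ and $\beta$ have $L^q$ norms at most $C\sqrt q\sum_l\sqrt{\delta_l}\leq C\sqrt{qm\Delta}$.
So for every $\mathcal{G}$-progressive $a$ with $|a|\leq C(1+\Xi)$, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\begin{equation}\label{integrals}
\Big\|\int_0^\Delta a\,dW^1\Big\|_q+\Big\|\int_0^\Delta a\,d\beta\Big\|_q\leq Cq\sqrt{m\Delta}.
\end{equation}

For small $\epsilon$, put $s:=\sigma+\epsilon$ and $X^\epsilon:=X+\epsilon\eta$, so that $X^\epsilon_\Delta=X_\Delta$.
For $i\geq2$ let $h^i:=\sigma_i^{-1}\{\epsilon\dot\eta^i+b_i(X)-b_i(X^\epsilon)\}$.
With all integrals taken over $[0,\Delta]$, define
\begin{align*}
A_\epsilon&:=\prod_{l=1}^m\frac\sigma s\exp\Big\{\frac{g_l^2}2\Big(1-\frac{\sigma^2}{s^2}\Big)\Big\},\\
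G_\epsilon&:=\exp\Big\{-\sum_{i\geq2}\int h^i\,dW^i-\frac12\sum_{i\geq2}\int(h^i)^2dt\Big\},\\
Z_\epsilon&:=\exp\Big\{\frac1{s^2}\int b_1(X^\epsilon)\,dX^{\epsilon,1}-\frac1{2s^2}\int b_1(X^\epsilon)^2dt\Big\}.
\end{align*}
Under $A_\epsilon Q$ the variables $\sigma g_l$ are independent $N(0,s^2)$, and the bridges of $X^{\epsilon,1}$ are $s\beta$.
Thus $X^{\epsilon,1}$ is a Brownian motion with diffusion coefficient $s$.
Given $W^1$, the $h^i$ are bounded and adapted, and
\[
dX^{\epsilon,i}=b_i(X^\epsilon)\,dt+\sigma_i(dW^i+h^i\,dt),\qquad i\geq2.
\]
By Girsanov's theorem applied conditionally on $W^1$, the process $X^\epsilon$ solves under $A_\epsilon G_\epsilon Q$ the system (\ref{wide}) with $\sigma_1=s$ and with $b_1$ replaced by $0$.
The factor $Z_\epsilon$ restores $b_1$.
Its stochastic integral is a limit in probability of Riemann sums, so it is the same in $\mathcal{G}$ and in the filtration of $X^\epsilon$.
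Consequently $X_\Delta$ has the law $P^x_{s^2}$ under $A_\epsilon G_\epsilon Z_\epsilon Q$.
With $\ell_\epsilon:=\log(A_\epsilon G_\epsilon Z_\epsilon/Z_0)$, it follows that
\[
H^2(P^x_{s^2},P^x_{\sigma^2})\leq E_Q\big[Z_0(e^{\ell_\epsilon/2}-1)^2\big].
\]

By dominated convergence for stochastic integrals, $\ell_\epsilon/\epsilon$ converges in probability to $(I)+(II)+(III)$, where
\begin{align*}
(I)&=\frac1\sigma\sum_{l=1}^m(g_l^2-1),\qquad
(II)=-\sum_{i\geq2}\frac1{\sigma_i}\int(\dot\eta^i-\nabla b_i\cdot\eta)\,dW^i,\\
(III)&=\int\Big(\frac{\nabla b_1\cdot\eta}\sigma-\frac{2b_1}{\sigma^2}\Big)dW^1+\int\frac{b_1}{\sigma^2}\,d\beta
+\int\Big(\frac{b_1^2}{\sigma^3}-\frac{b_1\nabla b_1\cdot\eta}{\sigma^2}\Big)dt.
\end{align*}
From (\ref{integrals}) and $|h^i|\leq C|\epsilon|\Xi$ we obtain $\|\ell_\epsilon/\epsilon\|_q\leq C_{p,m}\,q$ for all $q\geq2$.
Hence $\ell_\epsilon/\epsilon$ has an exponential moment which is bounded in $\epsilon$.
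Since $Z_0$ has moments of all orders, we may let $\epsilon\to0$, and we find
\[
4v\,\I(x,v)\leq E_Q\big[Z_0\{(I)+(II)+(III)\}^2\big].
\]

As $b_1$ is bounded, $\|Z_0-1\|_2\leq C\sqrt\Delta$.
Thus $E_Q[Z_0Y^2]\leq\|Y\|_2^2+C\sqrt\Delta\,\|Y\|_4^2$ for every random variable $Y$.
We have $\|(I)\|_2^2=2m/v$ and $\|(I)\|_4^2\leq Cm$, while (\ref{integrals}) gives $\|(III)\|_4\leq C\sqrt{m\Delta}$.
The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\|(II)\|_4^2\leq C\sum_{i\geq2}\int_0^\Delta\|\dot\eta^i_t-\nabla b_i(X_t)\cdot\eta_t\|_4^2\,dt.
\]
The triangle inequality in $L^2(Z_0Q)$ completes the proof.
\end{proof}

\subsection{The bounds on the Fisher information}
The choice $\eta^i=0$, $i\geq2$, with a uniform partition gives only $\I\leq C(m+p\Delta^2/m)$.
To obtain the sharp order, we use the cancellation in the time integral of $\partial_1b_i(X)\beta$.
The next lemma is a variant of an estimate of Davie \cite{davie}.
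We prove it by a forward and backward martingale decomposition in the manner of Lyons and Zheng \cite{lyons-zheng}.
The partition becomes finer near $\Delta$, which avoids a logarithmic loss.

\begin{lem}\label{cancel}
Let $\tau_l=\Delta-\Delta(1-l/m)^2$ and
\[
\chi_t^i:=\int_0^t\frac{\partial_1b_i(X_r)\beta_r}{\Delta-r}\,dr.
\]
Then $\|\chi_t^i\|_4^2\leq C\Delta m^{-2}\{1+\log(\Delta/(\Delta-t))\}$ for $i\geq2$ and $t<\Delta$.
\end{lem}
\begin{proof}
The last block has length $\Delta/m^2$.
Since $\|\beta_r\|_4\leq C\sqrt{\Delta-r}$, it contributes at most $C\sqrt\Delta/m$ to $\|\chi_t^i\|_4$.
We may therefore suppose that $t\leq\tau_{m-1}$.
For $l<m$ and $r\in[\tau_{l-1},\tau_l]$,
\begin{equation}\label{mesh}
\delta_l\leq3\sqrt{\Delta(\Delta-r)}/m.
\end{equation}

Let $Q'$ be obtained from $Q$ by removing, through Girsanov's theorem, the drifts of the coordinates $j\geq2$ on which $b_i$ depends.
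There are at most $S$ of them, so $\|Y\|_{L^4(Q)}\leq C\|Y\|_{L^8(Q')}$ for all $Y$.
Under $Q'$ these coordinates are independent of the Brownian motion $B:=W^1$.
After conditioning on them, $\partial_1b_i(X_r)$ becomes $\gamma(r,B_r)$ for a deterministic function $\gamma$ bounded by $L$.

For $r\in(\tau_{l-1},\tau_l]$, put $\lambda:=(r-\tau_{l-1})/\delta_l$. Then
\[
\beta_r=-\lambda(B_{\tau_l}-B_r)+(1-\lambda)\Big(\frac{\tau_{l-1}}rB_r-B_{\tau_{l-1}}\Big)+(1-\lambda)\frac{r-\tau_{l-1}}rB_r.
\]
The first term is centered and independent of $(B_u)_{u\leq r}$.
The second is centered and independent of $(B_u)_{u\geq r}$.
Both have $L^8$ norms at most $C\sqrt{\delta_l}$.
Multiply them by $\gamma(r,B_r)1_{\{r\leq t\}}/(\Delta-r)$ and integrate over the $l$-th block.
The first term gives martingale differences in $l$, and the second gives martingale differences in the reverse order.
For either sequence $\{\zeta_l\}$, Burkholder's inequality, the Cauchy--Schwarz inequality and (\ref{mesh}) yield
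\[
\Big\|\sum_l\zeta_l\Big\|_8^2\leq C\sum_l\|\zeta_l\|_8^2
\leq C\sum_l\delta_l^2\int_{\tau_{l-1}}^{\tau_l}\frac{1_{\{r\leq t\}}}{(\Delta-r)^2}\,dr
\leq\frac{C\Delta}{m^2}\log\frac\Delta{\Delta-t}.
\]
The third term has $L^8$ norm at most $C\delta_l/\sqrt r$.
By (\ref{mesh}), its contribution to the norm is at most
\[
\frac{C\sqrt\Delta}m\int_0^\Delta\frac{dr}{\sqrt{r(\Delta-r)}}=\frac{C\pi\sqrt\Delta}m.\qedhere
\]
\end{proof}

\begin{thm}\label{fisher}
Under Assumption \ref{drift}, for all $x$ and $v\in J$,
\[
\sqrt{\I(x,v)}\leq\frac1{\sqrt2\,v}+C(\sqrt\Delta+\Delta\sqrt d),
\qquad
\I(x,v)\leq C(1+p\Delta^2)^{1/3}.
\]
\end{thm}
\begin{proof}
For the first bound, apply Lemma \ref{lr} with $m=1$ and $\eta^i=0$, $i\geq2$.
At most $d$ terms of the sum are nonzero, and each is at most $C\Delta^2$.

For the second bound, use the partition of Lemma \ref{cancel} and $\eta_t^i:=(\Delta-t)\chi_t^i$.
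Then $\dot\eta^i=\partial_1b_i(X)\beta-\chi^i$, so $\eta$ is admissible and
\[
\dot\eta_t^i-\nabla b_i(X_t)\cdot\eta_t=-\chi_t^i-(\Delta-t)\sum_{j\geq2}\partial_jb_i(X_t)\chi_t^j.
\]
The last sum has at most $S$ nonzero terms, and $\int_0^\Delta\log(\Delta/(\Delta-t))\,dt=\Delta$.
Lemmas \ref{lr} and \ref{cancel} therefore give $\I(x,v)\leq C(m+p\Delta^2/m^2)$.
Take $m=\lceil(p\Delta^2)^{1/3}\rceil$.
\end{proof}

\subsection{The bounds on the risk}
The following bounds hold for each system separately, and the estimator may depend on the system.

\begin{thm}\label{lower}
Let Assumption \ref{drift} hold, and let $\tilde v$ be any estimator based on $X_{t_0},\ldots,X_{t_n}$.
\begin{description}
\item[$(i)$] There is a constant $c>0$, depending only on $S$ and $L$, such that
\[
\sup_{v\in J}P_v(|\tilde v-v|\geq c\,r_n)\geq\frac14.
\]
\item[$(ii)$] If $\Delta\to0$ and $d\Delta^2\to0$, then $\liminf_n\mathcal{R}_n(\tilde v,J')\geq1$ for every nondegenerate interval $J'\subset J$.
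\end{description}
\end{thm}
\begin{proof}
Let $\bar\I>0$ be an upper bound for $\I(x,v)$ over all $x$ and $v\in J'$.
Then $v\mapsto P_v^x$ is Lipschitz on $J'$ in the Hellinger distance, with constant $\sqrt{\bar\I}/2$.
By the Markov property, the Hellinger affinity of the laws $P_v^{(n)}$ and $P_w^{(n)}$ of the data is at least the $n$-th power of the smallest one-step affinity. Hence
\begin{equation}\label{lip}
H(P_v^{(n)},P_w^{(n)})\leq\tfrac12\sqrt{n\bar\I}\,|v-w|,\qquad v,w\in J'.
\end{equation}

For $(i)$, take $J'=J$ and $|v-w|=2cr_n$.
If $c$ is small, Theorem \ref{fisher} and (\ref{lip}) show that the two laws are within $1/2$ in total variation.
The events $\{|\tilde v-v|<cr_n\}$ and $\{|\tilde v-w|<cr_n\}$ are disjoint, which gives the claim.

For $(ii)$, we use the van Trees argument in Hellinger form; compare \cite{gassiat}.
Let $f_v$ be a density of $P_v^{(n)}$.
Choose a smooth function $q$ supported in the interior of $J'$ with $\int q^2=1$, and put $\rho(v,\cdot):=q(v)\sqrt{f_v}$.
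Let $B_n$ be the quadratic risk of $\tilde v$ averaged with respect to $q^2$, which we may assume finite.
Integrating over $v$ and the data, we have for small $\epsilon>0$
\begin{align*}
\epsilon&=\int(\tilde v-v)\{\rho(v+\epsilon,\cdot)^2-\rho(v,\cdot)^2\}\\
&\leq(2\sqrt{B_n}+\epsilon)\,\epsilon\,\Big(\tfrac12\sqrt{n\bar\I}+\|q'\|_{L^2}\Big),
\end{align*}
by the Cauchy--Schwarz inequality and (\ref{lip}).
Let $\epsilon\to0$ and then $n\to\infty$.
The first bound of Theorem \ref{fisher} gives $\liminf_n nB_n\geq2(\inf J')^2$.
Applying this to arbitrarily short subintervals of $J'$ proves $(ii)$.
\end{proof}

\section{Estimators which use the other coordinates}
Assumption \ref{regime} is in force throughout this section.

\subsection{The construction of ergodic systems}
We need coordinates which are stable, but which simply integrate their input while they are near the origin.
We obtain them by a device similar to the nested saturations of Teel \cite{teel}.
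Fix a smooth, odd, nondecreasing function $\psi$ with $\psi=0$ on $[-2,2]$ and $\psi=9$ on $[3,\infty)$.
A \emph{cell} with input $a$, output $f$ and noise level $\varsigma$ is a pair of coordinates, started at $0$, which solves
\[
dY_t=\{a_t-6\psi(\tilde Y_t)\}\,dt+\varsigma\,dW_t,\qquad
d\tilde Y_t=\{\phi(Y_t)-2\psi(\tilde Y_t)\}\,dt+d\tilde W_t.
\]
Here $\phi:=f+\psi$ is the feature of $Y$, and $\psi$ is the feature of $\tilde Y$.
We require that $f$ be smooth with $|f|\leq3$ and $|f'|\leq1$, that $a$ be progressive with $|a|\leq12$, and that $1\leq\varsigma\leq3$.
In particular, the feature of one cell may be the input of another.
A cell is \emph{active} at step $k$ if $(Y_{t_k},\tilde Y_{t_k})\in[-1,1]^2$.

\begin{lem}\label{cell}
The following hold uniformly over all cells.
\begin{description}
\item[$(i)$] $\sup_tE\exp\{c(|Y_t|+|\tilde Y_t|)\}\leq C$.
\item[$(ii)$] $P((Y_t,\tilde Y_t)\in A)\geq c$ for $t\geq1$ and every Borel set $A\subset[-1,1]^2$ of area at least $1/2$.
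\item[$(iii)$] The number $n_0$ of steps $k<n$ with $t_k\geq1$ at which the cell is active satisfies $n/n_0=O_p(1)$.
\end{description}
\end{lem}
\begin{proof}
When $|\tilde Y|\geq3$, the drift of $\tilde Y$ points towards $0$ and has size at least $6$.
The drift of $U:=Y-3\tilde Y$ is $a-3\phi(Y)$.
It has the same property when $|U|\geq3|\tilde Y|+3$, because then $|Y|\geq3$ and $Y$ has the sign of $U$.
Fix a small $\epsilon>0$.
By It\^o's formula, the drifts of $\cosh(4\epsilon\tilde Y)$ and $\cosh(\epsilon U)$ are at most
\[
-20\epsilon\cosh(4\epsilon\tilde Y)+C\qquad\text{and}\qquad-5\epsilon\cosh(\epsilon U)+Ce^{3\epsilon|\tilde Y|},
\]
respectively.
So $V:=\cosh(4\epsilon\tilde Y)+\cosh(\epsilon U)$ has drift at most $-5\epsilon V+C$.
This gives $\sup_tEV_t\leq C$ and $(i)$.

On $[t-1,t]$ the cell is a nondegenerate Brownian motion with bounded drift.
Girsanov's theorem and the Cauchy--Schwarz inequality give, for each $\rho$, a constant $c_\rho>0$ such that
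\[
P((Y_t,\tilde Y_t)\in A\mid\F_{t-1})\geq c_\rho1_{\{V_{t-1}\leq\rho\}}.
\]
Since $P(V_{t-1}>\rho)\leq C/\rho$, we obtain $(ii)$.

Let $e_k$ be the indicator that the cell is active at step $k$.
The variables $e_k-E[e_k\mid\F_{t_k-1}]$ are orthogonal when the times $t_k$ differ by at least $1$, so their average is $O_p((n\Delta)^{-1/2})$.
By Markov's inequality, with probability at least $1-C/\rho$ we have $V_{t_k-1}\leq\rho$ for at least half of the steps.
This proves $(iii)$.
\end{proof}

Each system below is an acyclic network of cells.
Any unused coordinates are independent solutions of $dY=-\psi(Y)\,dt+dW$, $Y_0=0$.
The sum of the functions $V$, with $\cosh(\epsilon Y)$ for the unused coordinates, is a Lyapunov function.
As the system is uniformly elliptic, it is ergodic \cite[Chapters 3 and 4]{khasminskii}.
Together with Lemma \ref{cell} $(i)$, this shows that all our systems are regular.
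They also satisfy Assumption \ref{drift}.

The coordinate $X^1$ is the $Y$-coordinate of the \emph{source} cell.
This cell has input $0$, noise level $\sqrt v$ and an output which is the identity on $[-2,2]$.
Its feature is denoted by $\phi_1$.
The other cells are divided into \emph{groups}, whose members have the same input, output and noise level.
Given their input path, the members of a group of size $N$ are independent.
By Lemma \ref{cell} $(ii)$ and Hoeffding's inequality, there is a constant $c_0>0$ such that, for each $t$ and $A$ as in that lemma, at least
\[
N':=\lceil c_0N\rceil
\]
members lie in $A$ at time $t$, except with probability $e^{-cN}$.
We use the prime in this sense for all group sizes.

A step $k<n$ is \emph{good} if $t_k\geq1$, the source is active, and each group of size $N$ has at least $N'$ active members.
This event is determined by $X_{t_k}$.
In every example, the sum of $e^{-cN}$ over the groups tends to $0$.
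By Lemma \ref{cell}, the set $\K$ of good steps therefore satisfies, for large $n$,
\begin{equation}\label{good}
E|\K|\geq cn,\qquad n/|\K|=O_p(1).
\end{equation}

The probability that some coordinate moves by more than $1$ during some step is at most $Cnp\,e^{-c/\Delta}$, which is smaller than every power of $n$.
Outside this event, an active cell stays in $[-2,2]^2$ during the step.
At a good step we shall use only active cells whose ancestors are active.
We may thus recompute their paths on that step, from the same starting point and the same Brownian increments, with $\psi$ replaced by $0$ and $\phi_1$ by the identity.
All calculations for a good step refer to these paths and are conditional on $\F_{t_k}$, with time shifted to $[0,\Delta]$.
In particular, the path of $X^1$ is
\[
u_t=u_0+\sqrt v\,B_t,\qquad|u_0|\leq1,
\]
where $B$ is a Brownian motion.

A \emph{recorder} is a group of $M$ cells with output $0$ and noise level $1$.
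Its \emph{reading} at a good step is the mean increment of $Y$ over its first $M'$ active members.
If its input is $a$, the reading equals
\begin{equation}\label{reading}
\int_0^\Delta a_t\,dt+\sqrt{\Delta/M'}\,\zeta.
\end{equation}
The variables $\zeta$ of different recorders are independent standard normal, and independent of the inputs.

We shall use two more facts.
First, let $dY=a\,dt+\varsigma\,dW$ with $\sup_t\|a_t\|_4\leq C$ and $1\leq\varsigma\leq3$.
It\^o's formula gives $\frac12\xi^2\varsigma^2\int_0^\Delta e^{\im\xi Y}dt=\im\xi\int_0^\Delta e^{\im\xi Y}dY-[e^{\im\xi Y}]_0^\Delta$, and hence
\begin{equation}\label{osc}
\Big\|\int_0^\Delta e^{\im\xi Y_t}dt\Big\|_4\leq\frac{C\sqrt\Delta}\xi\qquad\text{if }\xi^2\Delta\geq1.
\end{equation}
Second, let $Z_s$ be a function of the increments of $B$ on $[s,s+r]$.
Then $Z_s$ and $Z_{s'}$ are independent for $|s-s'|\geq r$, so
\begin{equation}\label{dep}
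\mathrm{Var}\Big(\int_0^{\Delta-r}Z_s\,ds\Big)\leq2r\Delta\sup_s\mathrm{Var}(Z_s).
\end{equation}

\subsection{The threshold for the efficiency of the realized variance}
By Theorem \ref{lower} $(ii)$, the realized variance is efficient in every system if $p\Delta^2\to0$.
The next theorem, applied along a subsequence if necessary, gives the converse.
It is a noisy version of the doubling of information in \cite{gloter-gobet}.

\begin{thm}\label{threshold}
Let Assumption \ref{regime} hold and $\liminf_np\Delta^2>0$.
There are regular systems (\ref{model}), with at most two nonzero entries in each row of $\Theta$, and estimators $\tilde v$ such that $\limsup_n\mathcal{R}_n(\tilde v,J)<1$.
\end{thm}
\begin{proof}
Take the source and one recorder of size $M=\lfloor p/2\rfloor-1$ with input $\phi_1(X^1)$.
At a good step, let $D_k$ be the reading minus $\Delta(u_0+u_\Delta)/2$.
By (\ref{reading}), $D_k$ is centered normal with variance $v\Delta^3/12+\Delta/M'$, and it is independent of $u_\Delta-u_0$.
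Put
\[
\tau:=\frac{12}{M'\Delta^2},\qquad R_k':=\frac{12D_k^2}{\Delta^3}-\tau,\qquad w:=\frac1{1+(1+\tau)^2}.
\]
Then $R_k'$ has mean $v$ and variance $2(v+\tau)^2\leq2v^2(1+\tau)^2$.
Hence $(1-w)R_k+wR_k'$ has mean $v$ and variance at most $2v^2(1-w)$.

In the realized variance, substitute this variable for $R_k$ at each good step, and let $\tilde v$ be the projection of the result onto $J$.
The projection makes the exceptional event of Section 4.1 negligible in the risk.
By (\ref{rv}) and the orthogonality of martingale differences,
\[
nE_v(\tilde v-v)^2\leq2v^2(1-wE_v|\K|/n)+o(1).
\]
Since $\tau$ is bounded, (\ref{good}) gives the result.
\end{proof}

\subsection{Systems which attain the optimal rate}
\begin{thm}\label{optimal}
Let Assumption \ref{regime} hold and $p\Delta^2\to\infty$.
There are regular systems (\ref{wide}) with features of at most two coordinates, satisfying Assumption \ref{drift} with $S=3$, and estimators $\tilde v$ such that $\tilde v-v=O_p(r_n)$.
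\end{thm}
\begin{proof}
Put $\xi:=(p/\Delta)^{1/6}$, so that $\xi^2\Delta=(p\Delta^2)^{1/3}\to\infty$.
Take the source and one group of $N=\lfloor\xi^2\Delta\rfloor$ cells $(Y^\nu,\tilde Y^\nu)$ with input $0$, output $0$ and noise level $1$.
For each $\nu$, add two recorders of size $M=\lfloor\xi^4/8\rfloor$ with the uniformly Lipschitz inputs
\[
\xi^{-1}\cos\{\xi(X^1-Y^\nu)\},\qquad\xi^{-1}\sin\{\xi(X^1-Y^\nu)\}.
\]
This uses $2+2N+4NM\leq p$ coordinates for large $n$.

At a good step, the two readings for an active $\nu$, multiplied by $\xi$, are the real and imaginary parts of
\[
F_\nu=\int_0^\Delta e^{\im\xi(u_t-Y_t^\nu)}dt+\xi\sqrt{\Delta/M'}\,(\zeta_\nu+\im\zeta_\nu').
\]
Let $T_k$ be the average of $\xi^2\Delta^{-1}(|F_\nu|^2-2\xi^2\Delta/M')$ over the first $N'$ active indices $\nu$.
By (\ref{osc}) and $M'\asymp\xi^4$, these terms have bounded second moments.
Given $u$, they are independent and have the common mean
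\[
\frac{2\xi^2}\Delta\int_0^\Delta e^{-\xi^2r/2}\int_0^{\Delta-r}\cos\{\xi(u_{s+r}-u_s)\}\,ds\,dr.
\]
The inner integral is a continuous version of the realized Laplace transform \cite{todorov}, at lags $r$ of order $\xi^{-2}\ll\Delta$.
By (\ref{dep}) and Minkowski's inequality, the standard deviation of this mean is at most
\[
\frac{2\xi^2}\Delta\int_0^\infty e^{-\xi^2r/2}\sqrt{2r\Delta}\,dr=\frac C{\sqrt{\xi^2\Delta}}.
\]
Therefore $\mathrm{Var}(T_k\mid\F_{t_k})\leq C/(\xi^2\Delta)$, and
\[
E[T_k\mid\F_{t_k}]=g(v):=2\int_0^{\xi^2\Delta}\Big(1-\frac z{\xi^2\Delta}\Big)e^{-(v+1)z/2}\,dz.
\]
The martingale $\sum_{k\in\K}\{T_k-g(v)\}$ has second moment at most $Cn/(\xi^2\Delta)$.
By (\ref{good}), the average $\bar T$ of $T_k$ over $\K$ satisfies
\[
\bar T-g(v)=O_p\big((n\xi^2\Delta)^{-1/2}\big)=O_p(r_n).
\]
Since $g'\leq-c$ on $J$, it suffices to let $\tilde v$ minimize $|\bar T-g(\cdot)|$ over $J$.
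\end{proof}

\subsection{A polynomial rate with features of one coordinate}
In the model (\ref{model}), all other coordinates see $X^1$ through the single function $\phi_1$, so the preceding construction is not available.
We insert a layer of cells with rapidly oscillating outputs.
The second moments of their time integrals contain a small term proportional to $v$, which we isolate by combining three noise levels.

\begin{thm}\label{poly}
Let Assumption \ref{regime} hold and $p\Delta^{14}\to\infty$.
There are regular systems (\ref{model}), with at most two nonzero entries in each row of $\Theta$, and estimators $\tilde v$ such that
\[
\tilde v-v=O_p(\Delta^{-1}p^{-1/14}).
\]
The estimator is a function of $(X_{t_k},X_{t_{k+1}})$, where $t_k$ is the first sampling time in $[1,\infty)$ at which $X$ lies in a certain known set.
\end{thm}
\begin{proof}
Put $\xi:=\lfloor(p/14)^{1/14}\rfloor$, so that $\xi\Delta\to\infty$.
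Take the source and three groups $j=1,2,3$ of $N=\xi^{10}$ cells each.
The cells of group $j$ have input $\phi_1(X^1)$, output $\xi^{-1}\sin(\xi\,\cdot)$ and noise level $\sqrt{2j}$.
The feature of each of them is the input of its own recorder, of size $M=\xi^4$.
This uses $2+6N+6NM\leq p$ coordinates.

We add one condition to the definition of a good step.
For each $j$ and each closed quadrant of the complex plane, at least $N'$ active cells $\nu$ of group $j$ must have $e^{2\im\xi y_\nu}$ in that quadrant, where $y_\nu:=Y^\nu_{t_k}$.
The corresponding subsets of $[-1,1]^2$ have areas tending to $1$, so (\ref{good}) remains true.
We work at the first good step, which is a stopping time and exists with probability tending to $1$.

Averaging $e^{2\im\xi y_\nu}$ within each quadrant gives four points, one in each quadrant, and their convex hull contains $0$.
Hence the active cells of group $j$ can be given weights, determined by $X_{t_k}$, such that
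\begin{equation}\label{weights}
0\leq w_\nu\leq1/N',\qquad\sum_\nu w_\nu=1,\qquad\sum_\nu w_\nu e^{2\im\xi y_\nu}=0.
\end{equation}
For such a cell we have $Y_t^\nu=y_\nu+\int_0^tu_s\,ds+\sqrt{2j}\,W_t^\nu$.
The reading of its recorder, multiplied by $\xi$, is
\[
F_\nu=\int_0^\Delta\sin(\xi Y_t^\nu)\,dt+\xi\sqrt{\Delta/M'}\,\zeta_\nu.
\]
Define $T_j:=\sum_\nu w_\nu(F_\nu^2-\xi^2\Delta/M')$ and $D_{s,r}:=\int_s^{s+r}u_t\,dt$.
We have
\[
\Big(\int_0^\Delta\sin(\xi Y_t^\nu)\,dt\Big)^2=\iint_{s<t}\big[\cos\{\xi(Y_t^\nu-Y_s^\nu)\}-\cos\{\xi(Y_t^\nu+Y_s^\nu)\}\big]\,ds\,dt.
\]
Given $u$, the mean of the second cosine is the real part of $e^{2\im\xi y_\nu}$ times a factor common to the group.
By (\ref{weights}) it disappears from the weighted sum, and so
\[
E[T_j\mid u]=\int_0^\Delta e^{-j\xi^2r}\int_0^{\Delta-r}\cos(\xi D_{s,r})\,ds\,dr.
\]
The $F_\nu$ are independent given $u$, and $\|F_\nu\|_4^2\leq C\Delta\xi^{-2}$ by (\ref{osc}).
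Hence $\|T_j-E[T_j\mid u]\|_2\leq C\Delta\xi^{-2}/\sqrt{N'}\leq C\xi^{-7}$.

Choose $\kappa(z)=\sum_{j=1}^3\kappa_je^{-jz}$ such that
\begin{equation}\label{moments}
\int_0^\infty z^2\kappa(z)\,dz=\int_0^\infty z^4\kappa(z)\,dz=0,\qquad\int_0^\infty z^3\kappa(z)\,dz=1.
\end{equation}
This is a nonsingular Vandermonde system for the $\kappa_j$.
Put
\[
T:=\sum_{j=1}^3\kappa_jT_j-\int_0^\Delta\kappa(\xi^2r)(\Delta-r)\,dr.
\]
From now on, the $O$-terms are bounds in $L^2$.
We have shown that
\begin{equation}\label{T}
T=\int_0^\Delta\kappa(\xi^2r)\int_0^{\Delta-r}\{\cos(\xi D_{s,r})-1\}\,ds\,dr+O(\xi^{-7}).
\end{equation}

We claim that, uniformly in $0<r\leq\Delta$,
\begin{align}
\int_0^{\Delta-r}D_{s,r}^2\,ds&=r^2\int_0^\Delta u_t^2\,dt-r^3\Big(\frac{u_0^2+u_\Delta^2}2+\frac{v\Delta}6\Big)+O(r^{7/2}),\label{D2}\\
\int_0^{\Delta-r}D_{s,r}^4\,ds&=r^4\int_0^\Delta u_t^4\,dt+O(r^{9/2}),\qquad\int_0^{\Delta-r}D_{s,r}^6\,ds=O(r^6).\label{D4}
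\end{align}
The relations (\ref{D4}) follow because $D_{s,r}-ru_s$ is centered normal with variance $vr^3/3$.
For (\ref{D2}), we use the identity
\[
D_{s,r}^2=r\int_s^{s+r}u_t^2\,dt-\frac12\iint_{[s,s+r]^2}(u_t-u_{t'})^2\,dt\,dt'.
\]
The integral of the first term over $s\in[0,\Delta-r]$ is
\begin{multline*}
r\int_0^\Delta u_t^2\{r-(r-t)_+-(t+r-\Delta)_+\}\,dt\\
=r^2\int_0^\Delta u_t^2\,dt-\frac{r^3}2(u_0^2+u_\Delta^2)+O(r^{7/2}).
\end{multline*}
The subtracted term depends only on the increments of $B$ on $[s,s+r]$.
It has mean $vr^3/6$ and variance at most $Cr^6$.
By (\ref{dep}), its integral over $s$ is $v\Delta r^3/6+O(r^{7/2})$.
This proves (\ref{D2}).

Now insert in (\ref{T}) the expansion of $\cos z-1$ as $-z^2/2+z^4/24$, whose error is at most $z^6$.
Since $\int_0^\infty|\kappa(\xi^2r)|r^\gamma dr=C_\gamma\xi^{-2\gamma-2}$, the three remainders in (\ref{D2}) and (\ref{D4}) contribute
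\[
O(\xi^2\xi^{-9}+\xi^4\xi^{-11}+\xi^6\xi^{-14})=O(\xi^{-7}).
\]
In the main terms we may extend the integral over $r$ to $(0,\infty)$.
The error is exponentially small in $\xi$, because $\xi^2\Delta\geq\xi$ for large $n$.
By (\ref{moments}), only the term in $r^3$ survives, and we obtain
\[
12\xi^6T=3(u_0^2+u_\Delta^2)+v\Delta+O(\xi^{-1}).
\]
The values $u_0=X^1_{t_k}$ and $u_\Delta=X^1_{t_{k+1}}$ are observed.
Thus
\[
\tilde v:=\Delta^{-1}\{12\xi^6T-3(u_0^2+u_\Delta^2)\}
\]
is an estimator with error $O_p((\xi\Delta)^{-1})$, as required.
\end{proof}

The error in Theorem \ref{poly} is $o_p(n^{-1/2})$ as soon as $p\geq n^{21}$.
Assumption \ref{regime} also permits $\log p\asymp n^\gamma$ with $0<\gamma<(1-\alpha)/2$, and the error is then $O_p(e^{-cn^\gamma})$.

\section{The case of Ornstein--Uhlenbeck processes}
The polynomial gain is a nonlinear effect.
To show this, we consider the drift $b(x)=\Theta x$, which is studied in \cite{bento,gaiffas}.
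In this case $\I$ does not depend on $x$.

\begin{thm}\label{ou}
Let $\Delta\leq1$ and $L\geq2$.
Let $\I^*(v)$ be the supremum of $\I(x,v)$ over the $p$-dimensional systems with $b(x)=\Theta x$, $\max_i\sum_j|\Theta_{ij}|\leq L$ and $L^{-1}\leq\sigma_i\leq L$.
\begin{description}
\item[$(i)$] For every integer $m\geq1$, we have $2v^2\I^*(v)\leq m+Cp(L\Delta)^{2m}/(m!)^2$, where $C$ depends only on $L$.
\item[$(ii)$] If $m\geq1$ is fixed, $p\Delta^{2m}\to0$ and $p\Delta^{2m-2}\to\infty$, then $2v^2\I^*(v)\to m$.
\end{description}
\end{thm}
\begin{proof}
Let $e_1$ be the first unit vector.
The law $P_v^x$ is normal, with a mean that does not depend on $v$.
Its covariance is $\Sigma=v\Gamma+\Sigma'$, where $\Gamma=\int_0^\Delta e^{t\Theta}e_1e_1^Te^{t\Theta^T}dt$ and $\Sigma'\geq0$ does not depend on $v$.
The matrix $R:=v\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ has its eigenvalues in $[0,1]$, and $2v^2\I=\mathrm{tr}(R^2)$.
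Let $\Pi$ be the projection onto the orthogonal complement of the vectors $\Sigma^{-1/2}\Theta^le_1$, $0\leq l<m$, and put $w_t:=\sum_{l\geq m}(t\Theta)^le_1/l!$. Then
\[
\mathrm{tr}(R^2)\leq\mathrm{tr}(R)\leq m+\mathrm{tr}(\Pi R)\leq m+v\int_0^\Delta w_t^T\Sigma^{-1}w_t\,dt.
\]
Every vector $w$ satisfies $w=\Delta^{-1}\int_0^\Delta e^{(\Delta-s)\Theta}(w-s\Theta w)\,ds$.
By the Cauchy--Schwarz inequality, $(z^Tw)^2\leq Cp\Delta^{-1}|w|_\infty^2\,z^T\Sigma z$ for all $z$, that is,
\[
w^T\Sigma^{-1}w\leq Cp\Delta^{-1}|w|_\infty^2.
\]
Since $|w_t|_\infty\leq e^L(L\Delta)^m/m!$, we obtain $(i)$.

Under the conditions of $(ii)$ we have $\Delta\to0$, and $(i)$ gives the upper bound.
For the lower bound, let $dX^1=-X^1dt+\sqrt v\,dW^1$ and take $M=\lfloor(p-1)/m\rfloor$ chains
\[
dY^{\nu,l}=(Y^{\nu,l-1}-Y^{\nu,l})\,dt+dW^{\nu,l},\qquad1\leq l<m,\quad Y^{\nu,0}:=X^1.
\]
Let the remaining coordinates be independent of these.
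Consider the $m$ statistics $\Delta^{-l-1/2}M^{-1}\sum_\nu Y_\Delta^{\nu,l}$, $0\leq l<m$.
Their covariance is $v\Gamma_n+\Gamma_n'$, where neither matrix depends on $v$.
The matrix $\Gamma_n$ converges to the Gram matrix of the functions $t^l/l!$ in $L^2[0,1]$, which is nonsingular, and $\Gamma_n'=O(1/(M\Delta^{2m-2}))\to0$.
Hence the Fisher information of these statistics tends to $m/(2v^2)$.
It cannot exceed $\I$, which proves $(ii)$.
\end{proof}

Under Assumption \ref{regime}, part $(i)$ gives $\I^*(v)\leq C(1+\log p/\log n)$.
If $\Delta\to0$ and $p\asymp\Delta^{-\gamma}$, where $\gamma>0$ is not an even integer, part $(ii)$ shows that the largest information is asymptotically $\lceil\gamma/2\rceil$ times the classical one.

\section{Concluding remarks}
We have shown that the efficiency bound known in fixed dimension remains valid when $X^1$ drives $o(\Delta^{-2})$ coordinates, and that row sparsity alone does not preserve even the rate $n^{-1/2}$.
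For the model (\ref{wide}), the limit of the possible improvement is $r_n$.
The systems of Section 4 are designed to reach or approach this limit, and we do not claim that they are typical.

For even $p$, the systems in Theorems \ref{threshold} and \ref{poly} can be taken as initial segments of one infinite system, as in the formulation of \cite{fujimori}.
This is immediate for Theorem \ref{threshold}.
For Theorem \ref{poly}, attach to one source the constructions for $\xi=2,4,8,\ldots$ in this order, listing each cell after its ancestors.
The first $p$ coordinates then contain a complete construction with $\xi\asymp p^{1/14}$.

Two questions remain open.
First, our exponents do not match for the model (\ref{model}).
When Assumption \ref{regime} holds and $\log p/\log n\to\infty$, Theorems \ref{lower} and \ref{poly} place the best attainable error between $p^{-1/6-o(1)}$ and $p^{-1/14+o(1)}$.
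Second, the lower bounds remain true if the other parameters are unknown, but the estimators of Section 4 use their values.
We have not determined how much of the gain survives when these values must also be estimated.

\end{document}
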